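# *Equal in the Limit:* How the Optimizer Decides the Group Fairness of Interpolating Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the optimizer affects the group fairness of a linear classifier trained until its loss vanishes. In a high-dimensional Gaussian model with imbalanced groups, we compute every group's limiting test error under SGD and under mini-batch Adam and RMSProp, with fixed decay rates and batch size. SGD's errors are unaffected by resampling and by loss weights. Adam's errors are also unaffected by loss weights, but they depend permanently on the sampling rates. When each group has its own features, a single sampler gives Adam exact equalized odds at every level of imbalance, with accuracy bounded away from chance. In contrast, SGD with any loss, weights, sampler or stopping time falls to chance on a shrinking minority. For long second-moment memory we obtain closed forms, which also show when Adam's advantage disappears or reverses.

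## 1 Introduction

Kolahdouzi, Gunes and Etemad [1] reported that models trained with Adam or RMSProp are fairer than models trained with SGD. The difference grew with imbalance, and adaptive optimizers also made a resampling intervention more effective. Their theory treats a one-dimensional stationary distribution and single updates. It does not determine the fairness of a trained classifier.

Existing theory gives a reason to doubt that such effects last. When a model can fit its training set, gradient descent eventually forgets how the groups were weighted [2–5]. This leads to the question:

<p align="center"><i>Once the training data are fitted, can the optimizer deliver fairness that SGD cannot reach under any loss or sampling scheme?</i></p>

We prove that it can. Our contributions are as follows. **(1)** We compute the limiting group-wise test errors of stochastic Adam, analyzing the algorithm itself and making no convergence assumption (Theorem 2). **(2)** For group-specific features and all admissible hyperparameters, we show that resampling gives Adam exact equalized odds. Its accuracy stays bounded away from chance as the imbalance grows, which is impossible for any classifier in the span of the data (Theorems 1 and 3). **(3)** We derive a square-root law. In its basic case, Adam without group labels gives every group, simultaneously, the best accuracy that SGD could give it by sacrificing all the others (Theorem 4 and Corollary 1). **(4)** We identify a sharp threshold beyond which Adam is less fair than SGD (Corollary 2).

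## 2 Related work

**Group fairness.** The failure of importance weights in overparameterized models was observed in [2, 3] and proved for gradient descent in [4, 5]. Known remedies discard majority data [3] or change the loss [6, 7]. For linear models these remedies keep the weights in the span of the data, so our upper bound covers them. An, Ying and Zhu [8] separated resampling from reweighting through a different mechanism, the effect of SGD noise on the choice among local minima.

**Optimization algorithms.** On separable data, gradient descent and SGD maximize the Euclidean margin [9, 10], while full-batch Adam maximizes the $\ell_\infty$ margin [11]. The closest work is that of Baek, Song and Yun [12] on cyclic Adam with batch size one. They find its limit when each input has coordinates of equal magnitude. For general data they study a $\beta_2\to1$ proxy, assuming that its direction converges. Their formula for that direction is a precursor of our Theorem 4. Tang et al. [13] show that batch size affects whether Adam generalizes. Work on imbalance has addressed training speed [14, 15] and biased fixed points for rare tokens [16]. To our knowledge, the group-wise test errors of stochastic Adam at interpolation were not known.

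Our proof uses the Adam vector field of Dereich and Jentzen [17] and the idea of controlling loss ratios from Chatterji and Long [18]. Its stability argument adapts the gross-substitutes argument of Arrow, Block and Hurwicz [19].

## 3 Method

### 3.1 Preliminaries

**Data.** There are $K$ groups with proportions $p_g>0$. The training set contains $n_g=p_gn$ independent examples from group $g$, and $g_i$ denotes the group of example $i$. Given the label $y\in\{\pm1\}$ and the group $g$, the signed input $\xi=yx$ has independent coordinates of two kinds:

- There are $J$ blocks of $k$ *signal* coordinates. Those in block $\tau$ have law $\mathcal N(\mu_{g\tau},\sigma_{g\tau}^2)$, where $\sigma_{g\tau}=0$ is allowed.
- There are $d$ *noise* coordinates with law $\mathcal N(0,1)$.

Write $s_{g\tau}=\mu_{g\tau}^2+\sigma_{g\tau}^2$, and assume that no block vanishes in every group. With all other parameters fixed, we let
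$$n\to\infty,\qquad d\ge n^5,\qquad k\sqrt{n/d}\to\rho\in(0,\infty).$$
This scaling of $k$ keeps the test errors nontrivial. Set $S_{gh}=\rho\sum_\tau\mu_{g\tau}\mu_{h\tau}$.

**Fairness metrics.** The *score* $m_g(w)$ is the mean of $\langle w,\xi\rangle$ in group $g$ divided by its standard deviation. Both class-conditional error rates of $\operatorname{sign}\langle w,x\rangle$ in that group equal $\Phi(-m_g)$, where $\Phi$ is the standard normal distribution function. Define
$$\Psi_\omega(m)=\omega\Phi(m)+(1-\omega)\Phi(-m),\qquad E_\omega=\min_{g,h}\frac{\Psi_\omega(m_g)}{\Psi_\omega(m_h)}.$$
The equal opportunity, equalized odds and demographic parity metrics of [1] become
$$F_{EOP}=E_1,\qquad F_{EOD}=\min(E_0,E_1),\qquad F_{DPA}=\min(E_\omega,E_{1-\omega}).$$
For the last we assume a common base rate $\omega=\Pr(y=1\mid g)$. Equal scores give all three their ideal value $1$.

**Optimization algorithms.** A *sampler* is a positive probability vector $P=(P_g)$. Each step draws $B$ independent indices, choosing $i$ with probability $\pi_i=P_{g_i}/n_{g_i}$. Ordinary sampling is $P=p$ and needs no group labels.

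Example $i$ has margin $u_i=\langle w,\xi_i\rangle$ and loss $c_i\log(1+e^{-u_i})$, with weights $c_i$ in a fixed interval $[c_-,c_+]\subset(0,\infty)$. The negative batch gradient at $w_{t-1}$ is
$$G_t=\frac1B\sum_{b=1}^B\ell_{I_{tb}}\xi_{I_{tb}},\qquad \ell_i=\frac{c_i}{1+e^{u_i}}.$$
We take $w_0=0$ and $\eta_t=\eta t^{-\kappa}$ with $0<\kappa\le1$, and write $T_t=\sum_{s\le t}\eta_s$. SGD sets $w_t=w_{t-1}+\eta_tG_t$. Adam starts from $M_0=v_0=0$ and uses, coordinatewise,
$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,$$
$$w_t=w_{t-1}+\eta_t\frac{M_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}}.$$
We assume $0\le\beta_1<\sqrt{\beta_2}<1$. The case $\beta_1=0$ is bias-corrected RMSProp. As in [11, 12], the stability constant is omitted, and we set $0/0=0$.

**The mean update.** Let $a_r=(1-\beta_1)\beta_1^r$, $b_r=(1-\beta_2)\beta_2^r$ and $\Lambda=\sum_{r\ge0}a_r/\sqrt{b_r}<\infty$. For a scalar history $G=(G_r)_{r\ge0}$, indexed by lag, put
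$$\|G\|^2=\sum_r b_rG_r^2,\qquad U(G)=\frac{\sum_r a_rG_r}{\|G\|}.$$
Since $|G_r|\le\|G\|/\sqrt{b_r}$, we have
$$|U|\le\Lambda,\qquad |U(G)-U(G')|\le2\Lambda\min\Big(1,\frac{\|G-G'\|}{\|G\|}\Big).\tag{1}$$

Given a law $\nu$ with finite variance, fill the *slots* $(r,b)$ with independent $X_{rb}\sim\nu$, and let $G_r=B^{-1}\sum_bX_{rb}$. Define
$$\mathcal F(\nu)=\mathbb E\,U(G),\qquad \varphi_\nu(x)=B\sum_r a_r\,\mathbb E\Big[\frac{G_r}{\|G\|}\,\Big|\,X_{r1}=x\Big].$$
Note that $|\varphi_\nu|\le B\Lambda$.

Throughout, $Z$ is standard normal. For a finitely supported law $Q\ne\delta_0$ on $[0,\infty)$, write $\varphi_Q$ for $\varphi_\nu$ with $\nu=\int\mathcal N(0,y^2)\,dQ(y)$. Finally, set
$$H(x;Q)=\mathbb E[Z\varphi_Q(xZ)],\qquad Q_\ell=\sum_i\pi_i\delta_{\ell_i},\qquad D_i(\ell)=n\pi_iH(\ell_i;Q_\ell).$$
We will show that Adam raises the margin of example $i$ at a speed proportional to $D_i(\ell)$.

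### 3.2 Limit analysis of optimizers

We begin with SGD. Part (b) below applies to SGD from zero with any loss of the margin, any weights, subsampling, momentum, weight decay or early stopping.

**Theorem 1.** *(a) For every sampler and all loss weights,*
$$\lim_{t\to\infty}m_g(w_t)=m_g^{\rm SGD}+o_{\mathbb P}(1),\qquad m_g^{\rm SGD}=\sum_hS_{gh}p_h.$$
*This remains true if the sampler and weights adapt to the past, provided that the sampling probabilities stay bounded below.*

*(b) Uniformly over nonzero $w\in\operatorname{span}(\xi_1,\dots,\xi_n)$, there is $x\in\mathbb R^K$ with $\|x\|_2\le1$ such that, for all $g$,*
$$m_g(w)=\sum_hS_{gh}\sqrt{p_h}\,x_h+o_{\mathbb P}(1).$$

*Proof.* Write $w=\sum_i\alpha_i\xi_i$. The Gram matrix of the noise coordinates differs from $dI$ by $O_{\mathbb P}(n\sqrt d)$ in Frobenius norm. That of the signal coordinates has trace $O_{\mathbb P}(nk)$. Both quantities are $o_{\mathbb P}(d)$, so the test variance of $\langle w,\xi\rangle$ is $d\|\alpha\|_2^2(1+o_{\mathbb P}(1))$.

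The test mean in group $g$ is $\sum_i\alpha_i\big(k\sum_\tau\mu_{g\tau}\mu_{g_i\tau}+e_i\big)$, where $\|e\|_2=O_{\mathbb P}(\sqrt{nk})=o_{\mathbb P}(\sqrt d)$. This gives (b) with
$$x_h=\frac{\sum_{i:g_i=h}\alpha_i}{\sqrt{n_h}\,\|\alpha\|_2},$$
and $\|x\|_2\le1$ by Cauchy–Schwarz.

The data are almost surely separable, and Appendix B shows that SGD converges to the maximum-margin direction. The dual problem for this direction, rescaled by $d$, maximizes $\mathbf 1^\top\alpha-\frac12\alpha^\top(I+E)\alpha$ over $\alpha\ge0$, where $\|E\|_{\rm op}=o_{\mathbb P}(1)$. Comparison with $\alpha=\mathbf 1$ gives $\|\alpha-\mathbf 1\|_2^2\le\|E\|_{\rm op}(\|\alpha\|_2^2+n)$. Hence $x_h\to\sqrt{p_h}$, which proves (a). ∎

For Adam, the relevant state is the one in which all margins grow at the same speed. The next lemma shows that this state exists and that deviations from it are corrected. For $\lambda\in(0,\infty)^K$, write $Q_\lambda=\sum_gP_g\delta_{\lambda_g}$.

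**Lemma 1.** *(a) There are $D_*>0$ and $\lambda\in(0,\infty)^K$, unique up to scale, such that*
$$\frac{P_g}{p_g}H(\lambda_g;Q_\lambda)=D_*\quad\text{for all }g.\tag{2}$$
*(b) Given $\ell\in(0,\infty)^n$, let $\theta_i=\log(\ell_i/\lambda_{g_i})$ be largest at $i$ and smallest at $i'$. Then $D_i(\ell)\ge D_*\ge D_{i'}(\ell)$. If $\theta_i-\theta_{i'}\ge\varepsilon>0$, then $D_i(\ell)-D_{i'}(\ell)\ge\gamma(\varepsilon)$, where $\gamma(\varepsilon)>0$ does not depend on $n$.*

*Proof.* See Appendix C. ∎

With this $\lambda$, define
$$\nu_\tau=\sum_hP_h\,\mathcal N(\lambda_h\mu_{h\tau},\lambda_h^2\sigma_{h\tau}^2),\qquad N^2=\sum_h\frac{P_h^2}{p_h}\,\mathbb E\,\varphi_{Q_\lambda}(\lambda_hZ)^2,$$
$$m_g^{\rm Adam}=\frac\rho N\sum_\tau\mu_{g\tau}\,\mathcal F(\nu_\tau).\tag{3}$$
Here $N>0$ by (2). These numbers depend on the sampler, but not on the loss weights.

**Theorem 2.** *Fix $\beta_1,\beta_2,B,P$ and $\delta>0$. For all large $n$, with probability at least $1-\delta$ over the training set, there is $\eta_0>0$ with the following property. For every $\eta\le\eta_0$, with probability at least $1-\delta$ over the batches, Adam drives the training loss to zero and*
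$$\limsup_{t\to\infty}\ \max_g\big|m_g(w_t)-m_g^{\rm Adam}\big|\le\delta.$$

*Proof.* See Appendix D. ∎

Informally, fitting the data fixes how much gradient each example supplies on average, and this erases the loss weights. The sampler still decides whether that gradient arrives in a few large pieces or in many small ones. SGD's limit ignores the difference, while Adam's second moment responds to it.

### 3.3 Group fairness analysis

We say that features are *private* if every block is nonzero in exactly one group and every group owns a block with nonzero mean. The noise coordinates remain shared. The matrix $S$ is then diagonal, with entries $S_g>0$.

**Theorem 3.** *Suppose that features are private. For all admissible $\beta_1,\beta_2,B$ there are a sampler $P$ and a constant $c>0$, both independent of $p$, such that for every $p$,*
$$m_1^{\rm Adam}=\dots=m_K^{\rm Adam}\ge c.$$
*Thus $F_{EOP}=F_{EOD}=F_{DPA}=1$ in the limit. If the groups own blocks with the same parameters, one can take $P_g=1/K$. In contrast, every classifier in the span of the data satisfies*
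$$\sum_g\frac{m_g^2}{S_g^2\,p_g}\le1+o_{\mathbb P}(1).\tag{4}$$

*Proof.* Inequality (4) follows from Theorem 1(b).

Since $\mathcal F$ is scale invariant, (3) reads $m_g^{\rm Adam}=A_g(P_g)/N$, where
$$A_g(x)=\rho\sum_\tau\mu_{g\tau}\,\mathcal F\big((1-x)\delta_0+x\,\mathcal N(\mu_{g\tau},\sigma_{g\tau}^2)\big).$$
The function $A_g$ is continuous for $x>0$ by Lemma 2(a) in Appendix C. A batch gradient is nonzero with probability at most $Bx$, so each $\mathcal F$ above has size at most $B\Lambda x$. Hence $A_g$ is also continuous at $0$, with $A_g(0)=0$.

For $x>0$, condition on the lags other than $r$ and on which slots at lag $r$ come from group $g$. Then $G_r$ is either zero or Gaussian with mean of the sign of $\mu_{g\tau}$. Moreover, $G_r/\|G\|$ is an odd, strictly increasing function of $G_r$. It follows that $A_g(x)>0$. Fact 1 in Appendix A now gives a sampler with all $A_g(P_g)$ equal. This sampler does not involve $p$.

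It remains to bound $N$. For $V>0$, the function $y/\sqrt{b_ry^2+V}$ has a positive derivative that is even and nonincreasing in $|y|$. Gaussian convolution preserves these properties. Therefore $\psi(z)=\varphi_{Q_\lambda}(\lambda_hz)$ is odd, increasing, and concave on $[0,\infty)$, so
$$\psi(1)\min(1,z)\le\psi(z)\le\psi(1)\max(1,z)\qquad(z\ge0).$$
We have $\mathbb E\max(1,Z^2)\le2$ and $\mathbb E[|Z|\min(1,|Z|)]=\Pr(|Z|\le1)>2/3$. Hence $\mathbb E\psi(Z)^2\le\frac92H(\lambda_h;Q_\lambda)^2$, and (2) gives $N^2\le\frac92D_*^2$. Applying (2) to a group with $P_h\le p_h$ gives $D_*\le B\Lambda$. So $N\le3B\Lambda$ for every $p$. ∎

By (4), no choice of loss or sampler gives SGD a minority score above $S_g\sqrt{p_g}$. Its minority accuracy therefore tends to $1/2$ as $p_g\to0$, while Adam's stays at least $\Phi(c)$. The next theorem makes (3) explicit for general features.

**Theorem 4.** *Let $\bar\mu_\tau=\sum_hp_h\mu_{h\tau}$ and $\chi=\sum_hp_h^2/P_h$. As $\beta_2\to1$ with the other parameters fixed,*
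$$m_g^{\rm Adam}\to\rho\sum_\tau\mu_{g\tau}\bar\mu_\tau\sqrt{\frac{\chi}{(B-1)\bar\mu_\tau^2+\sum_hp_h^2s_{h\tau}/P_h}}.\tag{5}$$

*Proof.* See Appendix E. ∎

Replacing the square root in (5) by $1$ gives SGD's score. The following corollaries concern the limit (5) with $B=1$, the batch size used in the theory of [1].

**Corollary 1.** *Suppose that features are private and on the scale of the noise, so that $s_{g\tau}=1$ for the owner of each block.*

*(a) With ordinary sampling, $m_g^{\rm Adam}=S_g\sqrt{p_g}$, whereas $m_g^{\rm SGD}=S_gp_g$. Thus Adam gives every group at once the largest score that (4) allows that group.*

*(b) With $P_g\propto S_g^{-2}$, every group has the score $\big(\sum_h(m_h^{\rm SGD})^2\big)^{1/2}$. For $K\ge2$, this exceeds the score of SGD's best group.*

*(c) Let $K=2$, $S_1=S_2$ and $p_1<p_2$. With ordinary sampling, Adam has strictly larger $F_{EOP}$ and $F_{EOD}$ than SGD. It also has strictly larger $F_{DPA}$ unless the base rate is $1/2$.*

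*Proof.* Formula (5) becomes $S_g\sqrt{P_g\chi}$, which gives (a) and (b).

For (c), fix $\omega\in(1/2,1]$. The interval between Adam's two scores is shorter than SGD's, because $\sqrt{p_1}+\sqrt{p_2}>1$. It also starts further to the right. Since $\log\Psi_\omega$ is strictly increasing and concave on $[0,\infty)$, Adam has the larger $E_\omega$.

The intervals between the *squared* scores have equal length, because $p_2^2-p_1^2=p_2-p_1$. Adam's again starts further to the right. The derivative of $x\mapsto-\log\Psi_{1-\omega}(\sqrt x)$ at $x=m^2$ is a positive constant divided by
$$(1-\omega)\frac{m}{\Phi'(m)}+(2\omega-1)\frac{m\Phi(-m)}{\Phi'(m)}.$$
This expression strictly increases with $m$, since $m\Phi(-m)/\Phi'(m)=\int_0^\infty e^{-y-y^2/(2m^2)}dy$. The function is thus strictly concave, and Adam also has the larger $E_{1-\omega}$. ∎

**Corollary 2.** *(a) Let $K=J=2$ and $p_1<p_2$, with ordinary sampling. Suppose that block $g$ has mean $\mu\ne0$ and second moment $1$ in group $g$, and law $\mathcal N(0,\sigma^2)$ in the other group. Then $m_1/m_2$ is closer to $1$ under Adam than under SGD if $\sigma<1$, the same if $\sigma=1$, and further from $1$ if $\sigma>1$.*

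*(b) If $s_{g\tau}=1$ for all $g$ and $\tau$, then Adam and SGD have the same scores under every sampler.*

*Proof.* In (a), SGD's ratio is $p_1/p_2$. Adam's is
$$\frac{p_1}{p_2}\sqrt{\frac{p_2+\sigma^2p_1}{p_1+\sigma^2p_2}}\le\sqrt{\frac{p_1}{p_2}}<1.$$
Under the first square root, the numerator minus the denominator is $(1-\sigma^2)(p_2-p_1)$. In (b), every square root in (5) equals $1$. ∎

Adam's advantage therefore comes from features that are informative for one group and quiet in the others. It does not repair a spurious feature that merely changes sign between groups.

## 4 Numerical illustration

Table 1 evaluates Corollary 1 and (4) with $S_1=S_2=2$, at the three imbalance levels tested in [1]. The entries are values of our formulas, not simulations.

**Table 1.** Limiting test accuracy in percent (minority / majority).

| Minority share | SGD, any sampler | Best equal-score classifier in the span | Adam, ordinary sampling | Adam, balanced sampling |
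|---|---|---|---|---|
| 42% | 80.0 / 87.7 | 83.8 / 83.8 | 90.3 / 93.6 | 92.4 / 92.4 |
| 22% | 67.0 / 94.1 | 79.6 / 79.6 | 82.6 / 96.1 | 94.7 / 94.7 |
| 2% | 51.6 / 97.5 | 61.0 / 61.0 | 61.1 / 97.6 | 97.5 / 97.5 |

## 5 Conclusion

We showed that the optimizer has a permanent effect on group fairness, and we computed that effect. With group-specific features, resampling gives Adam exact equalized odds. Under severe imbalance, it does so at an accuracy that no loss or sampling scheme makes available to SGD.

The results concern linear classifiers, Gaussian data of high dimension, a small base learning rate and no stability constant. They depend on the coordinate system, and the span bound does not cover methods that rescale features or fit separate models to the groups. Whether trained deep networks obey the same law remains open.

## References

[1] M. Kolahdouzi, H. Gunes, A. Etemad. Some optimizers are more equal: Understanding the role of optimizers in group fairness. NeurIPS, 2025.

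[2] J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.

[3] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[4] D. Xu, Y. Ye, C. Ruan. Understanding the role of importance weighting for deep learning. ICLR, 2021.

[5] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023.

[6] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.

[7] K. A. Wang, N. Chatterji, S. Haque, T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR, 2022.

[8] J. An, L. Ying, Y. Zhu. Why resampling outperforms reweighting for correcting sampling bias with stochastic gradients. ICLR, 2021.

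[9] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[10] M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. AISTATS, 2019.

[11] C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

[12] B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303.

[13] X. Tang, H. Zhang, Y. Cao, D. Zou. Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354.

[14] F. Kunstner et al. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. NeurIPS, 2024.

[15] C. Lezane, F. Bachoc, J. Bolte, J.-M. Loubes. On the comparison of optimizers for imbalanced learning. arXiv:2610.06421.

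[16] S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.

[17] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[18] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.

[19] K. Arrow, H. Block, L. Hurwicz. On the stability of the competitive equilibrium, II. Econometrica, 1959.

[20] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Annals of Probability, 1973.

[21] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## Appendix

### A Standard facts

**Fact 1.** Let $f_1,\dots,f_K$ be continuous on the probability simplex, with $f_g(x)=0$ when $x_g=0$ and $f_g(x)>0$ otherwise. Then all $f_g$ agree at some interior point.

Indeed, each face is covered by the closed sets $\{f_g=\max_hf_h\}$ indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma these sets have a common point. The common value there is positive, so the point is interior.

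**Fact 2** [20]. For bounded nonnegative adapted variables $e_t$, almost surely the sums $\sum_{s\le t}e_s$ and $\sum_{s\le t}\mathbb E[e_s\mid\text{past}]$ either both stay bounded or have ratio tending to $1$.

**Fact 3** (Sauer's lemma, symmetrization and Massart's lemma; see [21]). A $D$-dimensional space of functions produces at most $(d+1)^{2D}$ patterns of signs in $\{-,0,+\}$ on $d$ points. If a class of functions has at most $M$ restrictions to any $d$ points, then for i.i.d. $z_j$,
$$\mathbb E\sup_f\Big|\frac1d\sum_jf(z_j)-\mathbb Ef\Big|\le\frac{2\sqrt{2\log(2M)}}{d}\;\mathbb E\sup_f\Big(\sum_jf(z_j)^2\Big)^{1/2}.$$

### B SGD under adaptive sampling and weighting

This is a variant of results in [4, 5, 10, 12]. Fix a separable training set, with maximum margin $\bar\gamma$ attained by the unit vector $\bar w$. Constants here may depend on the sample path. Put
$$e_t=\frac{\eta_t}{B}\sum_b\ell_{I_{tb}},\qquad A_t=\sum_{s\le t}e_s,\qquad R_t=\max_{s\le t}\|w_s\|_2.$$
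Then $\bar\gamma A_t\le\langle w_t,\bar w\rangle\le R_t$.

Some example has margin at most $\bar\gamma R_{t-1}$, so $\mathbb E[e_t\mid\text{past}]\ge c\eta_te^{-\bar\gamma R_{t-1}}$. Fact 2 gives $T_te^{-\bar\gamma R_t}\le C(1+R_t)$. Hence $R_t\to\infty$ and $\log T_t\le(1+o(1))\bar\gamma R_{t-1}$.

Fix $\varepsilon>0$. Expanding the square gives
$$\|w_t\|_2^2-\|w_{t-1}\|_2^2\le\frac{2\eta_t}B\sum_b\ell_{I_{tb}}u_{I_{tb}}+Ce_t.$$
Terms with $u>(1+\varepsilon)\log T_t$ contribute at most $C\eta_tT_t^{-1-\varepsilon/2}$, which is summable. For large $t$, the rest of the right side is at most $2(1+3\varepsilon)\bar\gamma R_{t-1}e_t$. Therefore
$$R_t^2\le Y_t:=C+2(1+3\varepsilon)\bar\gamma\sum_{s\le t}R_{s-1}e_s.$$
Since $R_{t-1}\le\sqrt{Y_{t-1}}$, we get $\sqrt{Y_t}-\sqrt{Y_{t-1}}\le(1+3\varepsilon)\bar\gamma e_t$. Summing gives $R_t\le C+(1+3\varepsilon)\langle w_t,\bar w\rangle$. As $\varepsilon$ is arbitrary, $w_t/\|w_t\|_2\to\bar w$ almost surely. ∎

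### C Proof of Lemma 1

**Lemma 2.** *(a) At every $\nu\ne\delta_0$, $\mathcal F(\nu)$ and $\varphi_\nu(x)$ are continuous in $(\nu,x)$, with the Wasserstein metric $W_2$ on laws.*

*(b) $H(x;Q)$ is unchanged when $x$ and $Q$ are scaled together. It vanishes at $x=0$. For $x>0$ it is positive and nondecreasing in $x$, and it strictly decreases when $Q$ increases in stochastic order.*

*Proof.* (a) Coupling the slots optimally gives $\mathbb E\|G-G'\|^2\le W_2(\nu,\nu')^2+|x-x'|^2$. Also $\|G\|>0$ almost surely. So each term $a_rG_r/\|G\|$ is continuous in probability, and it is dominated by the summable sequence $a_r/\sqrt{b_r}$.

(b) Clearly $H(0;Q)=0$. For $x>0$, give slot $(r,1)$ the scale $x$ and the value $xZ$. Give the other slots independent scales from $Q$. Conditionally on the scales, $G_{r'}=Y_{r'}Z_{r'}$ with independent standard normals $Z_{r'}$, where $B^2Y_{r'}^2$ is the sum of the squared scales at lag $r'$. Moreover, $\mathbb E[Z\mid G,\text{scales}]=xZ_r/(BY_r)$. Hence
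$$H(x;Q)=\sum_ra_r\,\mathbb E\,\frac{xZ_r^2}{\big(\sum_{r'}b_{r'}Y_{r'}^2Z_{r'}^2\big)^{1/2}}.$$
The integrand is positive and homogeneous of degree zero in the scales. It is nondecreasing in $x$ and strictly decreasing in every other scale. ∎

Existence in Lemma 1(a) follows from Fact 1, applied to $\lambda\mapsto(P_g/p_g)H(\lambda_g;Q_\lambda)$.

For (b), rescale $\ell$ so that $\theta_i=0$. Then $\ell_i=\lambda_{g_i}$ and $Q_\ell$ lies stochastically below $Q_\lambda$, so $D_i\ge D_*$. Symmetrically, $D_{i'}\le D_*$.

Now let $\theta_i-\theta_{i'}\ge\varepsilon$. Suppose first that at least half of the examples in group $1$ have $\theta\le\theta_i-\varepsilon/2$. Obtain $Q^-$ from $Q_\lambda$ by moving mass $P_1/2$ from $\lambda_1$ to $e^{-\varepsilon/2}\lambda_1$. Then
$$D_i\ge\min_g\frac{P_g}{p_g}H(\lambda_g;Q^-)>D_*.$$
Otherwise, at least half of them have $\theta\ge\theta_{i'}+\varepsilon/2$. Rescale so that $\theta_{i'}=0$, and define $Q^+$ by moving the same mass to $e^{\varepsilon/2}\lambda_1$. Then
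$$D_{i'}\le\max_g\frac{P_g}{p_g}H(\lambda_g;Q^+)<D_*.$$
Neither bound involves $n$, which proves (b). Applying (b) to a second solution of (2) proves uniqueness. ∎

### D Proof of Theorem 2

Define the mean update $f(\ell)$ coordinatewise by
$$f_j(\ell)=\mathcal F\Big(\sum_i\pi_i\delta_{\ell_i\xi_{ij}}\Big).$$
It is continuous on $(0,\infty)^n$ and scale invariant. Let $\mathcal K_R=\{\ell:\max_i\ell_i\le e^R\min_i\ell_i\}$.

#### D.1 Adam follows its mean update

For $\eta\le\Delta$, split the steps deterministically into consecutive *windows*, each with total step size in $[\Delta,2\Delta]$.

**Lemma 3.** *Fix the training set, $R$ and $\varepsilon'>0$. For all sufficiently small $\Delta$, with probability tending to $1$ as $\eta\to0$, every window $(s,t]$ with $\ell(w_s)\in\mathcal K_R$ satisfies*
$$\|w_t-w_s-(T_t-T_s)f(\ell(w_s))\|_\infty\le\varepsilon'\Delta.$$

*Proof.* Constants here may depend on the training set and on $R$. By (1), step $t'$ changes $w$ and each $\log\ell_i$ by at most $C\eta_{t'}$. Choose $L$ with $\beta_2^{L/4}\le\Delta$, and let $\eta\le\Delta/L$. The first $L$ steps contribute $O(L\eta)$, which is negligible as $\eta\to0$. After them, the bias correction is a factor $1+O(\Delta)$.

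Divide all gradients by $\max_i\ell_i(w_s)$, which leaves $U$ unchanged. Approximate the normalized $\ell(w_s)$, within $\Delta$ in logarithmic coordinates, by a point $\bar\ell$ of a fixed finite subset of $\mathcal K_R$ with $\max_i\bar\ell_i=1$. Fix a coordinate $j$ on which some example is nonzero; the other coordinates never move.

At a step $t'>L$ in the window, let $G$ be the true history, padded with zeros. Let $\bar G$ use the same batches with coefficients $\bar\ell$ at lags $r<L$, and be zero at later lags. For $r<L$ we have $|G_r-\bar G_r|\le C\Delta$. For $r\ge L$ and small $\eta$, we have $|G_r|\le Ce^{C\eta r}\le C\beta_2^{-r/4}$. Thus $\|G-\bar G\|\le C\Delta$. By (1), the update divided by $\eta_{t'}$ differs from $U(\bar G)$ by at most
$$Y_{t'}=C\Delta+2\Lambda\min(1,C\Delta/\|\bar G\|).$$

Fix $i$ with $\xi_{ij}\ne0$. Let $r_*$ be the first lag whose batch consists of $B$ copies of $i$, extending the batches independently into the past. This variable is geometric, and $\|\bar G\|\ge c\beta_2^{r_*/2}$ when $r_*<L$. Hence $\mathbb EY_{t'}\to0$ as $\Delta\to0$, uniformly in $\bar\ell$. The same comparison shows that $\mathbb EU(\bar G)-f_j(\ell)\to0$, uniformly over $\ell$ within $\Delta$ of $\bar\ell$. Fix $\Delta$ so that both errors are at most $\varepsilon'/8$.

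For fixed $\bar\ell$, both $U(\bar G)$ and $Y_{t'}$ are bounded functions of the last $L$ batches. Split the window into residue classes modulo $L$ and apply Hoeffding's inequality to each, using $\sum\eta_{t'}^2\le2\Delta\eta_{s+1}$. Either weighted sum then deviates from its mean by more than $\varepsilon'\Delta/8$ with probability at most $C'\exp(-c'(s+1)^\kappa/\eta)$. The sum of these bounds over $s$, $j$ and $\bar\ell$ tends to zero with $\eta$. ∎

#### D.2 The mean update in high dimension

**Lemma 4.** *For fixed $R$, uniformly in $i$ and in $\ell,\ell'\in\mathcal K_R$,*
$$\frac nd\langle\xi_i,f(\ell)\rangle=D_i(\ell)+o_{\mathbb P}(1),\tag{6}$$
$$\frac nd\sum_{j\text{ noise}}f_j(\ell)f_j(\ell')=n\sum_i\pi_i^2\,\mathbb E\big[\varphi_{Q_\ell}(\ell_iZ)\,\varphi_{Q_{\ell'}}(\ell_i'Z)\big]+o_{\mathbb P}(1).\tag{7}$$

*Proof.* Constants here do not depend on $n$. Normalize $\ell$ and $\ell'$ to have maximum $1$. By (1) and Cauchy–Schwarz, the signal coordinates contribute $O_{\mathbb P}(k\sqrt n)=o_{\mathbb P}(d/n)$ to $\langle\xi_i,f\rangle$. So only the noise columns matter. For a noise column $z\sim\mathcal N(0,I_n)$, slot $q$ holds $\ell_{I_q}z_{I_q}$, and $f_j$ is the average of $U$ over the indices.

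*Concentration.* For fixed indices and $\ell$, the function $z\mapsto U$ is a linear form divided by the square root of a quadratic form. Each set $\{U>x\}$ is therefore determined by the sign of $x$ and the signs of three polynomials of degree at most two. By Fact 3, these sets and their pairwise intersections have at most $\exp(Cn^2\log d)$ restrictions to $d$ points.

Write $U=-\Lambda+\int_{-\Lambda}^\Lambda\mathbf 1\{U>x\}\,dx$. Apply Fact 3 to the indicators, and to the indicators multiplied by $z_i$. The column averages of $z_iU$ and of $UU'$ are then uniformly within
$$O_{\mathbb P}\big(n\sqrt{\log d/d}\big)=o_{\mathbb P}(1/n)$$
of their expectations. Averaging over the indices preserves this bound. It remains to compute the expectations up to $o(1/n)$.

*Truncation.* We compare with a *fresh* model, in which slot $q$ holds $\ell_{I_q}Z_q$ with independent standard normals $Z_q$. Let $L=\lceil\log^2n\rceil$, and let $U^L$ be $U$ with the lags $r\ge L$ set to zero.

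In either model, condition on the indices. Then $G_0$ is Gaussian with variance bounded below, and the discarded history has expected squared norm at most $\beta_2^L$. Using (1) and splitting according to whether $\|G\|\le\beta_2^{L/3}$ gives
$$\mathbb E(U-U^L)^2\le C\beta_2^{L/3}.$$
This is smaller than any power of $1/n$.

In the fresh model, let $\psi_\ell(x)=\sum_q\mathbb E[U^L\mid X_q=x]$, summed over the slots with lag below $L$. Sign symmetry at the other lags gives
$$\mathbb E[U\mid X_{r1}=x]=a_r\,\mathbb E\big[G_r/\|G\|\,\big|\,X_{r1}=x\big].$$
Hence the $L^2$ distance between $\psi_\ell(\ell_iZ)$ and $\varphi_{Q_\ell}(\ell_iZ)$ is at most $CL\beta_2^{L/6}+B\sum_{r\ge L}a_r/\sqrt{b_r}$, which tends to zero.

*Collisions.* A collision is a pair of retained slots carrying the same index. Recall that $\pi_i\le C/n$. Conditionally on the indices, $\mathbb E[z_iU^L]$ equals the fresh-model expression $\sum_q\mathbf 1\{I_q=i\}\,\mathbb E[Z_qU^L]$, unless $i$ occurs and there is a collision. That event has probability $O(L^3/n^2)$, and both expressions are $O(L)$. Therefore
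$$\mathbb E[z_iU^L]=\pi_i\,\mathbb E[Z\psi_\ell(\ell_iZ)]+O(L^4/n^2),$$
which proves (6).

For (7), use two independent index arrays with the same $z$, and condition on them. Compare $\mathbb E[U^LU'^L]$ with a sum over the collisions between the two arrays. Each term of this sum is the expected product in the model where only the two colliding slots share their Gaussian.

If the arrays have no common index, both expressions vanish, since $U^L$ and $U'^L$ are then independent and odd in $z$. If there is exactly one collision in total and it joins the two arrays, the expressions agree. Two or more collisions have probability $O(L^4/n^2)$, and both expressions are $O(L^2)$. Hence
$$\mathbb E[U^LU'^L]=\sum_i\pi_i^2\,\mathbb E[\psi_\ell(\ell_iZ)\,\psi_{\ell'}(\ell_i'Z)]+O(L^6/n^2),$$
which proves (7). ∎

#### D.3 A Lyapunov function

Let
$$D_+=B\Lambda\max_g\frac{P_g}{p_g},\qquad D_-=H(c_-/c_+;\delta_1)\min_g\frac{P_g}{p_g}>0,\qquad C_0=\frac{D_++1}{D_-}.$$
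Always $0<D_i\le D_+$. An example with the smallest margin has $\ell_i\ge(c_-/c_+)\max_{i'}\ell_{i'}$, so it has $D_i\ge D_-$ by Lemma 2(b). With $\theta$ as in Lemma 1, define
$$V(w)=\max_i\theta_i-\min_i\theta_i+C_0\zeta,\qquad \zeta=\max_ie^{-u_i}.$$
We have $V(0)\le V_0$ for a constant $V_0$ independent of $n$. On $\Omega=\{V\le V_0+1\}$, the vector $\ell$ lies in $\mathcal K_R$ for a fixed $R$. By Lemma 2(b), every $D_i$ is bounded below on $\Omega$ by a positive constant.

The function $V$ is the maximum of the smooth *branches* $\theta_i-\theta_{i'}+C_0e^{-u_{i''}}$. Note that $1-\zeta\le-\partial\theta_i/\partial u_i\le1$. By (6), at any point of $\Omega$, the derivative of a maximizing branch in the direction $(n/d)f(\ell)$ is at most
$$-(D_i-D_{i'})+\zeta D_+-C_0\zeta D_-+o_{\mathbb P}(1)=-(D_i-D_{i'})-\zeta+o_{\mathbb P}(1).$$
Fix $0<\varepsilon<V_0$. If $V\ge\varepsilon$, then $\theta_i-\theta_{i'}\ge\varepsilon/2$ or $\zeta\ge\varepsilon/(2C_0)$. By Lemma 1(b), with probability tending to $1$, the derivative is at most a fixed $-\gamma_0<0$ throughout $\Omega\cap\{V\ge\varepsilon\}$. By (6), we may also assume that every $\langle\xi_i,f\rangle$ has a positive lower bound on $\Omega$.

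Fix such a training set. The branches have bounded first and second derivatives within distance $1$ of $\Omega$, and $f(\ell(w))$ is uniformly continuous on $\Omega$. Take $\varepsilon'$ and then $\Delta$ small, and work on the event of Lemma 3.

Suppose that a window starts at $w$ with $V(w)\le V_0$. It stays in $\Omega$, because it moves by $O(\Delta)$. Let $w'$ be its endpoint and $\Delta'\in[\Delta,2\Delta]$ its total step size. For a branch $V_*$ that is maximal at $w'$,
$$V(w')-V(w)\le V_*(w')-V_*(w)=\Delta'\big\langle\nabla V_*(w'),f(\ell(w'))\big\rangle+O(\varepsilon'\Delta)+o(\Delta).$$
Consequently,
$$V(w')\le\max\Big(\varepsilon,\ V(w)-\frac{d\gamma_0\Delta}{2n}\Big).$$

By induction, the iterates never leave $\Omega$, and eventually $V\le\varepsilon$ at every window endpoint. Each window raises every margin by at least a fixed positive amount, so the loss tends to zero. Summing Lemma 3 over the windows shows that $w_t/T_t$ is eventually within $2\varepsilon'$, in the maximum norm, of
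$$\mathcal C=\operatorname{conv}\{f(\ell):0\le\theta_i\le\varepsilon\text{ for all }i\}.$$

#### D.4 The scores

Write $o_\varepsilon(1)$ for a quantity that vanishes as $\varepsilon\to0$, independently of $n$. By Lemma 2(a) and bounded convergence, the deterministic term in (7) is $N^2+o_\varepsilon(1)$ for all pairs of generators of $\mathcal C$. Bilinearity then gives, uniformly over $w\in\mathcal C$,
$$\frac nd\sum_{j\text{ noise}}w_j^2=N^2+o_\varepsilon(1)+o_{\mathbb P}(1).$$
The signal coordinates add only $O(k)=o(d/n)$ to the test variance.

Let $j$ lie in block $\tau$. By the law of large numbers, $\sum_i\pi_i\delta_{\lambda_{g_i}\xi_{ij}}\to\nu_\tau$ in $W_2$, in probability. Varying the $\theta_i$ in $[0,\varepsilon]$ moves this law by at most $e^\varepsilon-1$ times the root of its second moment. Lemma 2(a) and (1) give
$$\limsup_n\ \mathbb E\sup_{w\in\mathcal C}|w_j-\mathcal F(\nu_\tau)|=o_\varepsilon(1).$$

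Average this bound over each block and apply Markov's inequality. For small $\varepsilon$ and large $n$, with probability as close to $1$ as desired, the test mean in group $g$ divided by $k$ is as close as desired to $\sum_\tau\mu_{g\tau}\mathcal F(\nu_\tau)$, uniformly on $\mathcal C$. Since $k\sqrt{n/d}\to\rho$, all scores on $\mathcal C$ are then within $\delta/2$ of (3).

Scores are scale invariant and uniformly continuous near the compact set $\mathcal C$. Since $\varepsilon'$ may be chosen after the training set, the theorem follows. ∎

### E Proof of Theorem 4

Let $\beta_2\to1$. Consider finite Gaussian mixtures $\nu$ whose parameters converge to those of a law other than $\delta_0$, and let $v>0$ be the limit of $\mathbb EG_0^2$.

The sum $V_r=\sum_{r'\ne r}b_{r'}G_{r'}^2$ is independent of the slots at lag $r$. Uniformly in $r$, its mean tends to $v$ and its variance is $O(1-\beta_2)$. Thus $\Pr(V_r\le v/2)=O(1-\beta_2)$. These events contribute $O((1-\beta_2)\Lambda)=O(\sqrt{1-\beta_2})$ to $\mathcal F$ and to $\varphi_\nu$.

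Outside these events, $|G_r|/\|G\|\le C|G_r|$. Also $\|G\|^2\to v$ in probability. Dominated convergence gives $\mathcal F(\nu)-\mathbb EG_0/\sqrt v\to0$. For symmetric $\nu$, it also gives $\varphi_\nu(x)\to x/\sqrt v$ locally uniformly, with $|\varphi_\nu(x)|\le C(1+|x|)$. In particular,
$$H(x;Q)\to\frac{\sqrt B\,x}{\big(\int y^2\,dQ(y)\big)^{1/2}}.$$

At $\lambda_g^\infty=p_g/P_g$, every left side of (2) therefore tends to $\sqrt{B/\chi}$. Repeat the comparison in Appendix C with $\lambda^\infty$ as the reference vector. The values at $Q^-$ and $Q^+$ converge to limits strictly above and strictly below $\sqrt{B/\chi}$, respectively. So for each $\varepsilon>0$ and all $\beta_2$ near $1$, equation (2) fails whenever the numbers $\log(\lambda_g/\lambda_g^\infty)$ have range at least $\varepsilon$. After rescaling, $\lambda\to\lambda^\infty$.

Substituting these limits gives
$$N^2\to\frac B\chi,\qquad \mathcal F(\nu_\tau)\to\frac{\sqrt B\,\bar\mu_\tau}{\big((B-1)\bar\mu_\tau^2+\sum_hp_h^2s_{h\tau}/P_h\big)^{1/2}}.$$
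Together with (3), this proves (5). ∎
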